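# Edelbaum's Formula as an Exact Bound for Circular Orbit Raising, and the Optimal Thrust Level for Nearly Circular Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Edelbaum's formulae for the transfer between circular orbits of speeds $v_0\neq v_f$ come from a low-thrust approximation. They are shown here to be strict lower bounds for the unaveraged three-dimensional motion. Every such transfer of duration $t_f$ and thrust acceleration $\vec f$ satisfies $t_f\int|\vec f|^2dt>(v_0-v_f)^2$. Every constant-thrust raising between circular orbits satisfies $\Delta V>v_0-v_f$, whatever the thrust level and the exhaust velocity. Both bounds are sharp for coplanar orbits. Raising to a circular orbit therefore has no optimal thrust level, although it has infinitely many locally optimal ones. When the higher orbit has a sufficiently small eccentricity $e>0$, a globally optimal level exists. It is asymptotically proportional to $e$, with an explicit coefficient.

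## 1. Introduction

The thrust of an orbital stage is chosen early in its design, and the designer needs to know which level delivers the largest mass. Cerf [1] poses this question for an engine that burns without interruption at a constant, freely chosen level. He proposes a closed-loop solution and suggests extending it to low-thrust transfers.

That solution presupposes that an optimal level exists. It also uses Bellman's principle to turn an integral optimality condition into a pointwise one. This step is not justified, since the level cannot be changed on the last part of the flight alone, and it is not used here. Deciding whether an optimal level exists requires comparing all trajectories at all thrust levels.

For transfers between circular orbits, the available results are of three kinds.

- Edelbaum's formulae give $\Delta V=|v_0-v_f|$ for a constant thrust [2] and $\int|\vec f|^2dt=(v_0-v_f)^2/t_f$ for a power-limited engine [3]. Averaging theory and the geometry of the averaged problems have since been developed rigorously [4,5,6]. These results concern the limit of vanishing thrust.
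- Approximate solutions are known for neighbouring orbits [7] and for the related problem of energy increase along a spiral [8,9].
- Numerical solutions cover wide ranges of thrust and duration [10,11]. Continuation on the thrust level is known to meet several solution branches [12].

To our knowledge it was not known whether a finite thrust can beat Edelbaum's values. Averaging does not decide the matter, and for a restartable engine the Hohmann transfer does cost less than $|v_0-v_f|$. The following results are proved for a departure from a circular orbit.

- **Exact bounds (Theorem 1).** For a circular target, the power-limited formula is a strict lower bound at every duration. The constant-thrust formula is a strict lower bound at every thrust level for a raising. It is also one for a lowering if the exhaust velocity is at least $2v_f/3$.
- **Higher circular target (Theorem 2).** No thrust level is optimal, and infinitely many are locally optimal.
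- **Higher, slightly elliptic target (Theorem 3).** An optimal level exists for small $e>0$. As $e\to0$, the final thrust-to-weight ratio is asymptotic to $\lambda e$ with an explicit $\lambda>1/2$, and the injection anomaly tends to 90 deg.

Section §2 establishes the exact bounds and a second-order expansion of the global minimum cost. Section §3 applies them to the choice of the thrust level. It also shows that some condition on the exhaust velocity is necessary for a lowering.

## 2. Problem Formulation and Analysis

### 2.1 Optimal Control Problem

The units are such that the gravitational constant is $\mu=1$. The motion in space obeys

$$\dot{\vec r}=\vec v,\qquad \dot{\vec v}=-\frac{\vec r}{r^3}+\vec f,\qquad 0\le t\le t_f, \tag{1}$$

where $r=|\vec r|>0$ and $\vec f$ is square integrable. The energy is $E=|\vec v|^2/2-1/r$ and the angular momentum is $h=|\vec r\times\vec v|$.

The initial orbit is circular with speed $v_0$. The target has semi-major axis $v_f^{-2}$ and eccentricity $e$. Its orientation and the injection point are free. We write $V_E=|v_0-v_f|>0$. All the trajectories constructed below are planar, so the results also hold for the planar problem.

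A constant-thrust engine has a level $T>0$ and an exhaust velocity $v_e\in(0,\infty]$:

$$\vec f=a\vec u,\quad |\vec u|=1,\quad a=\frac Tm,\quad \dot m=-\frac T{v_e},\quad \Delta V=\int_0^{t_f}a\,dt. \tag{2}$$

The initial mass $m_0$ is given. For finite $v_e$, minimizing $\Delta V$ maximizes the final mass $m_0\exp(-\Delta V/v_e)$. The infimum of $\Delta V$ over $\vec u$ and $t_f$ is denoted $V(T,e)$. An optimal thrust level is a minimizer of $V(\cdot,e)$ on $(0,\infty)$.

### 2.2 Global Analysis

An arbitrary trajectory is compared with an ideal spiral. This spiral has an acceleration $a(t)>0$ and a circular speed $\sigma(t)>0$ such that

$$\dot a=\beta a^2,\qquad \dot\sigma=-a, \tag{3}$$

with $\beta$ constant. The engine of Eq. (2) corresponds to $\beta=1/v_e$, but no relation between $\vec f$ and $a$ is assumed yet. We set

$$\alpha=\frac a\sigma,\qquad k=2+\beta\sigma,\qquad \Theta=\frac{k\alpha^2}{2\sigma^3}.$$

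Differentiation gives

$$\dot\alpha=(k-1)\alpha^2,\qquad \dot k=-(k-2)\alpha,\qquad \dot\Theta=(k^2+1)\frac{\alpha^3}{\sigma^3}>0. \tag{4}$$

Along the actual trajectory we define

$$\vec w=\vec v-\alpha\vec r,\qquad X=\sigma r,\qquad K=\frac{|\vec w|^2}{2\sigma}-\frac1X+\frac\sigma2,\qquad Y=X^2+\frac K\Theta. \tag{5}$$

Eqs. (1,4) give $\dot{\vec w}=-\vec r/r^3+\vec f-\alpha\vec w-k\alpha^2\vec r$. Therefore

$$\frac d{dt}\Big(\frac{|\vec w|^2}2-\frac1r\Big)=\vec w\cdot\vec f-\alpha|\vec w|^2+\frac\alpha r-k\alpha^2\,\vec r\cdot\vec w,$$

$$\dot K=\frac1\sigma\Big(\vec w\cdot\vec f-\frac\alpha2|\vec w|^2-k\alpha^2\,\vec r\cdot\vec w\Big)-\frac a2 .$$

Since $d(X^2)/dt=2\sigma^2\,\vec r\cdot\vec w$, completing the square yields the exact identity

$$\dot K+\Theta\,\frac{d(X^2)}{dt}=\frac{|\vec f|^2-a^2}{2a}-\frac{|\vec f-\alpha\vec w|^2}{2a}. \tag{6}$$

The next lemma exploits this identity at the date where $X$ is largest. The use of an increasing coefficient $\Theta$ resembles the Sonin–Pólya argument for oscillators [13]. The subscripts $0$ and $f$ denote initial and final values.

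**Lemma 1.** *Assume that $k>0$ on $[0,t_f]$ and $\int_0^{t_f}|\vec f|^2/a\,dt\le\int_0^{t_f}a\,dt$. Let $X_*=\max X$. If $Y_f>Y_0$, then*

$$X_*^2\ge Y_f,\qquad h_f^2<\frac1{\sigma_f^2}-\Big(X_*-\frac1{\sigma_f}\Big)^2. \tag{7}$$

*Proof.* Let $Q(t)=\int_0^t(|\vec f|^2-a^2)/(2a)\,dt$, so that $Q_f\le0$. By Eqs. (4,6), the derivative of $K-Q+\Theta(X^2-X_*^2)$ is at most $\dot\Theta(X^2-X_*^2)\le0$. A star will denote values at a date $t_*$ where $X=X_*$. Comparing the dates $t_f$, $t_*$ and $0$ gives

$$\Theta_f(Y_f-X_*^2)\le K_*-Q_*\le\Theta_0(Y_0-X_*^2). \tag{8}$$

If $X_*^2<Y_f$, then $\Theta_f\ge\Theta_0>0$ and Eq. (8) imply $Y_f\le Y_0$, which is excluded. Hence $X_*^2\ge Y_f>Y_0$, and Eq. (8) gives $K_*<Q_*$. It follows that

$$\frac{|\vec w_*|^2}{\sigma_*}+\int_{t_*}^{t_f}\frac{|\vec f|^2}a\,dt=\frac2{X_*}-\sigma_f+2(K_*-Q_*+Q_f)<\frac2{X_*}-\sigma_f. \tag{9}$$

Since $\vec r\times\vec v=\vec r\times\vec w$ and $r\le X_*/\sigma$, the final angular momentum satisfies

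$$h_f\le X_*\Big(\frac{|\vec w_*|}{\sigma_*}+\int_{t_*}^{t_f}\frac{|\vec f|}\sigma\,dt\Big).$$

By Eq. (3), $1/\sigma_*+\int_{t_*}^{t_f}a/\sigma^2\,dt=1/\sigma_f$. The Cauchy–Schwarz inequality and Eq. (9) then give

$$h_f^2<\frac{X_*^2}{\sigma_f}\Big(\frac2{X_*}-\sigma_f\Big),$$

which is Eq. (7). ∎

Suppose now that the trajectory starts and ends on circular orbits of speeds $\sigma_0$ and $\sigma_f$. At both ends, Eq. (5) gives $Y=(1+1/k)/\sigma^2$. Moreover

$$\frac d{dt}\,\frac{1+1/k}{\sigma^2}=\frac{\alpha(2k-1)(k+2)}{k^2\sigma^2}. \tag{10}$$

If $k>1/2$ for $t>0$, then $Y_f>Y_0$. But $h_f=1/\sigma_f$ is incompatible with Eq. (7). The integral assumption of Lemma 1 must fail, so that

$$\int_0^{t_f}\frac{|\vec f|^2}a\,dt>\int_0^{t_f}a\,dt=\sigma_0-\sigma_f. \tag{11}$$

**Theorem 1.** *Consider two circular orbits of speeds $v_0\ne v_f$, in any planes.*

*(a) Every transfer between them satisfies*

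$$t_f\int_0^{t_f}|\vec f|^2dt>(v_0-v_f)^2 .$$

*(b) If $v_f<v_0$, every constant-thrust transfer satisfies $\Delta V>V_E$, for all $T$ and $v_e$. If $v_f>v_0$, the same holds provided $v_e\ge2v_f/3$.*

*Proof.* (a) By time reversal we may assume $v_f<v_0$. Apply Eq. (11) with $\beta=0$, $a=V_E/t_f$ and $\sigma_0=v_0$.

(b) Suppose $\Delta V\le V_E$. For a raising, take $a=T/m$, $\beta=1/v_e$ and $\sigma_0=v_0$, so that $k\ge2$. Prolong the trajectory on the target with $\vec f=0$, and prolong $a$ by Eq. (3), until $\int a\,dt=V_E$. This is possible because $\int a\,dt$ diverges on the maximal forward interval of existence of $a$, whatever the sign of $\beta$. Then $|\vec f|\le a$, which contradicts Eq. (11).

For a lowering, apply the same argument to the reversed trajectory. It has $\beta=-1/v_e$ and $\sigma_0=v_f$, so that $k>2-v_f/v_e\ge1/2$ for $t>0$. ∎

### 2.3 Low-Thrust Analysis

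From now on $v_0>v_f$ and $v_e$ are fixed, with $a=T/m$, $\beta=1/v_e$ and $\sigma_0=v_0$. The independent variable is $x=\ln(v_0/\sigma)$, so that $dx=\alpha\,dt$. A prime denotes $d/dx$, and $L=\ln(v_0/v_f)$.

The thrust-to-weight ratio on the ideal spiral is

$$\varepsilon=\frac a{\sigma^4}=\frac s2\,\rho(x),\qquad \rho=\Big(\frac{v_f}\sigma\Big)^4\exp\big(\beta(v_f-\sigma)\big),\qquad s=\frac{2T\exp(\beta V_E)}{m_0v_f^4}. \tag{12}$$

The number $s$ is proportional to $T$, and $\rho'=(k+2)\rho$. The angle swept by the ideal spiral is $\Phi=\int_0^Ldx/\varepsilon$, which is proportional to $1/s$. With $y=\sigma^2r$ we have

$$\Theta=\frac{k\sigma^3\varepsilon^2}2,\qquad K=\frac{\sigma^2+2E}{2\sigma}-\varepsilon y\dot r+\frac{\sigma\varepsilon^2y^2}2. \tag{13}$$

We first show that a cost close to $V_E$ requires a low thrust.

**Lemma 2.** *There are constants $\eta_0,R_1>0$ with the following property. If $e\le\eta$ and $0<\eta\le\eta_0$, every constant-thrust transfer with $\Delta V\le V_E+\eta^2$ has $s\le R_1\eta$.*

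*Proof.* Prolong the trajectory on the target as above until $\sigma_f=v_f-\eta^2$. At the final date, $y=1+O(\eta)$ and $\dot r=O(\eta)$. By Eq. (13), uniformly in $s>0$,

$$Y_f=\bar Y+O\Big(\eta+\frac\eta s+\frac{\eta^2}{s^2}\Big),\qquad \bar Y=\frac{1+1/k(L)}{v_f^2}.$$

The constant $\bar Y$ exceeds $v_f^{-2}$, and it exceeds $Y_0$ by Eq. (10). Suppose $s>R_1\eta$, with $R_1$ large and $\eta_0$ small. Lemma 1 then shows that $\sigma_f^{-2}-h_f^2$ exceeds a fixed positive constant. This contradicts $h_f^2=(1-e^2)/v_f^2=\sigma_f^{-2}+O(\eta^2)$. ∎

At low thrust, the excess cost will be governed by a quadratic functional of a complex function $\zeta$:

$$I(\zeta)=\int_0^L\sigma\Big(|\zeta'+\zeta|^2+\frac14|\zeta|^2\Big)dx.$$

With $\chi=\sqrt\sigma\,\zeta$ and $\omega=\sqrt{5/2}$, it equals $\int_0^L(|\chi'|^2+\omega^2|\chi|^2)\,dx+\frac32\big[|\chi|^2\big]_0^L$. Its minimum for given end values $\zeta_0,\zeta_1$ is therefore

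$$I_{\min}=A|\zeta_0|^2-2B\operatorname{Re}(\bar\zeta_0\zeta_1)+C|\zeta_1|^2,$$

$$A=v_0\Big(\omega\coth\omega L-\frac32\Big),\quad B=\frac{\omega\sqrt{v_0v_f}}{\sinh\omega L},\quad C=v_f\Big(\omega\coth\omega L+\frac32\Big). \tag{14}$$

Let $\nu$ be the true anomaly at injection, which is arbitrary if $e=0$. We define

$$\zeta_0=-i\rho_0s,\qquad \zeta_1=\big(e\exp(i\nu)-is\big)\exp(-i\Phi),\qquad D=\frac18\int_0^L(4k+3)\sigma\rho^2dx,$$

$$q=I_{\min}+Ds^2-\frac{v_f}2\,se\sin\nu. \tag{15}$$

**Lemma 3.** *Fix $R>0$ and let $\delta=s+e$ be small enough. The constants implied below depend only on $R,v_0,v_f,v_e$.*

*(i) Every transfer with $\Delta V\le V_E+R\delta^2$ satisfies $\Delta V\ge V_E+q-O(\delta^3)$. Along it, $y=1+O(\delta)$ and the eccentricity is $O(\delta)$. This remains true if $|\vec u|\le1$ is allowed in Eq. (2).*

*(ii) If $e\le Rs$, then for each $\nu$ there is a planar transfer with $|\vec u|=1$ and $\Delta V=V_E+q+O(\delta^3)$.*

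*Proof.* **Exact equations.** Set $\ell=|\vec u-\vec w/\sigma|^2+1-|\vec u|^2\ge0$. Eq. (6) becomes

$$K'+\Theta(X^2)'=-\frac{\sigma\ell}2. \tag{16}$$

While $h>0$, let $u_r,u_t$ be the radial and transverse components of $\vec u$, and let $\varphi=\int_0^t h/r^2\,dt$. We introduce

$$H=\sigma h,\quad p=\frac{\dot r}\sigma-\varepsilon y,\quad c=\frac Hy-\frac1H,\quad Z=c+i(p-\varepsilon),\quad b=u_r-p.$$

The vector $\vec w/\sigma$ has components $(p,H/y)$, and $Z(0)=\zeta_0$. The definitions give

$$H^{-2}=1+p^2+c^2-\frac{2K}\sigma,\qquad y=\frac{H^2}{1+Hc}. \tag{17}$$

The equations $\ddot r=h^2/r^3-1/r^2+au_r$ and $\dot h=aru_t$ become

$$y'=\frac p\varepsilon-y,\quad H'=yu_t-H,\quad p'=\varphi'c+u_r-k\varepsilon y,\quad \varphi'=\frac H{\varepsilon y^2}.$$

They imply $\Theta(X^2)'=k\sigma\varepsilon yp$ and

$$Z'-i\varphi'Z=\frac{H(y-1)}{y^2}+\Big(1+\frac y{H^2}\Big)\Big(u_t-\frac Hy\Big)+i\big(u_r-k\varepsilon y-(k+2)\varepsilon\big). \tag{18}$$

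**A priori bounds in case (i).** We have $\sigma_f\ge v_f-R\delta^2$ and $Q\le0$. Eq. (8) does not use the assumption $Y_f>Y_0$, and it shows that $X_*^2\le Y_0$ or $K_*<0$. In the second case $X_*<2/\sigma_*$ by Eq. (5). Thus $X$ is bounded.

Integrating Eq. (16) by parts gives $K(x)+\frac12\int_0^x\sigma\ell=O(s^2)$. At the final date, Eq. (13) gives $K_f=(\sigma_f^2-v_f^2)/(2\sigma_f)+O(\delta^2)$. Since $\ell\ge0$, we obtain $\sigma_f=v_f+O(\delta^2)$. Hence $\int\ell=O(\delta^2)$, and $K=O(\delta^2)$ throughout.

While $|Z|$ is below a small fixed constant, Eq. (17) keeps $H$ and $y$ near 1, and Eq. (18) gives $|Z|'=O(|Z|+\delta+\sqrt\ell)$. By Gronwall's lemma that constant is never reached. Consequently

$$Z=O(\delta),\qquad K=O(\delta^2),\qquad \int\ell=O(\delta^2),\qquad x_f=L+O(\delta^2). \tag{19}$$

**Consequences of Eq. (19).** Eq. (17) gives $H=1+O(\delta^2)$ and $y=1-c+O(\delta^2)$. If $\vec e_t$ is the transverse unit vector, then

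$$2(1-u_t)=|\vec u-\vec e_t|^2+1-|\vec u|^2=O(\ell+\delta^2).$$

The right side of Eq. (18) is thus $-Z-2\bar Z+ib-i(2k+1)\varepsilon+O(\ell+\delta^2)$. For $\zeta=Z\exp(-i\varphi)$ this reads

$$\zeta'+\zeta=ib\exp(-i\varphi)-2\bar\zeta\exp(-2i\varphi)-i(2k+1)\varepsilon\exp(-i\varphi)+O(\ell+\delta^2). \tag{20}$$

In particular $\int|\zeta'|=O(\delta)$.

We also have $\varepsilon\varphi'=1+2c+O(\delta^2)$. For an absolutely continuous function $g$ and an integer $j\neq0$, replacing $g$ by $g\varepsilon\varphi'$ and integrating by parts gives

$$\int_0^xg\exp(ij\varphi)=O(\delta)\Big(\sup|g|+\int|g'|\Big). \tag{21}$$

Taking $g=\zeta/\varepsilon$ bounds $\int c/\varepsilon$, and yields

$$\varphi_f=\Phi+O(\delta^2/s). \tag{22}$$

The osculating eccentricity and true anomaly are the modulus and the argument of

$$\mathcal E=\frac{h^2}r-1+ih\dot r=Z+2i\varepsilon+O(\delta^2). \tag{23}$$

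Next, Eq. (21) gives $\int k\sigma\varepsilon yp=\int k\sigma\varepsilon^2+O(\delta^3)$. Eq. (13) gives

$$K_f-K_0=\sigma_f-v_f-\frac{v_f}2se\sin\nu+\frac12\big[\sigma\varepsilon^2\big]_0^{L}+O(\delta^3).$$

Since $(\sigma\varepsilon^2)'=(2k+3)\sigma\varepsilon^2$ and $\Delta V-V_E=v_f-\sigma_f$, integrating Eq. (16) yields

$$\Delta V-V_E=\frac12\int_0^{x_f}\sigma\ell+Ds^2-\frac{v_f}2se\sin\nu+O(\delta^3). \tag{24}$$

**Lower bound.** The inequality $u_t\le1-u_r^2/2$ implies

$$\ell\ge b^2+(H/y-1)^2+(H/y-1)u_r^2.$$

Here $H/y-1=c+O(\delta^2)$ and $\int u_r^2=O(\delta^2)$. Averaging $c^2$ by Eq. (21) gives

$$\frac12\int\sigma\ell\ge\int\sigma\Big(\frac{b^2}2+\frac{|\zeta|^2}4\Big)-O(\delta^3).$$

Let $\xi$ minimize $I$, taken on $[0,x_f]$, with the same end values as $\zeta$. Put $\psi=\xi'+\xi$ and $\hat b=2\operatorname{Im}(\psi\exp(i\varphi))$. Both $\psi$ and $\psi'$ are $O(\delta)$. Eqs. (20,21) give

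$$\int\sigma b\hat b=2\int\sigma\operatorname{Re}\big(\bar\psi(\zeta'+\zeta)\big)+O(\delta^3),\qquad \int\sigma\hat b^2=2\int\sigma|\psi|^2+O(\delta^3).$$

We now use $b^2\ge2b\hat b-\hat b^2$ and $|\zeta|^2\ge2\operatorname{Re}(\bar\xi\zeta)-|\xi|^2$. Denoting by $I(\cdot,\cdot)$ the real bilinear form of $I$, we get

$$\frac12\int\sigma\ell\ge2I(\xi,\zeta)-I(\xi)-O(\delta^3)=I(\xi)-O(\delta^3).$$

The equality holds because $\xi$ is stationary and $\zeta-\xi$ vanishes at both ends.

By Eqs. (22,23), $\zeta(x_f)$ equals $\zeta_1$ up to an error $O(\delta^2)$ and a rotation of angle $O(\delta^2/s)$. The rotation affects only the cross term of $I_{\min}$, whose amplitude is $O(s\delta)$. Hence $I(\xi)=I_{\min}+O(\delta^3)$, and Eq. (24) proves (i).

**Construction for (ii).** Let $\xi$ now minimize $I$ on $[0,L]$ with end values $\zeta_0,\zeta_1$, and continue it analytically to $[0,L+1]$. For a complex constant $\kappa$ with $|\kappa|\le\delta$, put $\psi=\xi'+\xi+\kappa$. The thrust is steered by

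$$u_r=p+2\operatorname{Im}\big(\psi\exp(i\varphi)\big),\qquad u_t=\sqrt{1-u_r^2}. \tag{25}$$

While $n=|Z|^2+|K|$ is small, we have $\ell=O(n+\delta^2)$, and Eqs. (16–18) give $n'=O(n+\delta^2)$. Thus $n$ and $\ell$ are $O(\delta^2)$ on $[0,L+1]$.

The energy increases strictly, and $2E=-\sigma^2+O(\delta^2)$ by Eq. (13). It reaches $-v_f^2/2$ at a unique $x_f=L+O(\delta^2)$, which depends continuously on $\kappa$. Eqs. (19–23) therefore apply.

Here $ib\exp(-i\varphi)=\psi-\bar\psi\exp(-2i\varphi)$, so Eqs. (20,21) give

$$\zeta=\xi+\kappa\big(1-\exp(-x)\big)+O(\delta^2).$$

Since $e\le Rs$, Eq. (22) gives $\varphi_f=\Phi+O(\delta)$. By Eq. (23), the continuous map

$$\kappa\mapsto\kappa-\frac{\big(\mathcal E(x_f)-e\exp(i\nu)\big)\exp(-i\Phi)}{1-\exp(-L)}$$

is $O(\delta^2)$ on the disc $|\kappa|\le\delta$. Brouwer's theorem provides a fixed point $\kappa=O(\delta^2)$, for which the target is reached exactly at anomaly $\nu$.

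Finally $\ell=b^2+c^2+O(\delta^3)$, so that $\frac12\int\sigma\ell=I_{\min}+O(\delta^3)$ by Eq. (21). Eq. (24) proves (ii). ∎

**Attainment.** Fix $e$, and let $s$ range over a compact interval of small positive values. The transfers of Lemma 3(i) have bounded durations and stay in a compact set away from the origin. If there are any, Filippov's theorem [14] gives a minimizer among those with $|\vec u|\le1$.

This minimizer is time-optimal for its thrust level. By the Pontryagin Maximum Principle [14], its velocity costate is a nontrivial solution of a linear second-order equation, so its zeros are isolated. The maximum condition then gives $|\vec u|=1$ almost everywhere. The minimum is thus attained within the model of Eq. (2).

## 3. Application

The results are expressed with the two constants

$$N=A\rho_0^2-2B\rho_0+C+D,\qquad M=C-B\rho_0+\frac{v_f}4. \tag{26}$$

We have $N>0$ because $I_{\min}\ge0$ and $D>0$. We have $M>0$ because $\rho_0\le(v_f/v_0)^4$ implies $B\rho_0<C$.

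### 3.1 Sensitivity to the Thrust Level

For $e=0$, the two parts of Lemma 3, with $R$ large, give

$$V(T,0)=V_E+s^2\big[N+2B\rho_0(1-\cos\Phi)\big]+O(s^3). \tag{27}$$

**Theorem 2.** *For a raising between circular orbits and any $v_e$, we have $V(T,0)>V_E$ for every $T>0$, and $V(T,0)\to V_E$ as $T\to0$. No thrust level is optimal. The function $V(\cdot,0)$ has infinitely many local minimizers, which accumulate at $T=0$.*

*Proof.* The limit follows from Eq. (27). The strict inequality follows from Lemma 2 with $\eta<s/R_1$.

For a large integer $j$, let $s_j$ correspond to $\Phi=2\pi j$. On the interval where $|\Phi-2\pi j|\le\pi$ we have $s=s_j+O(s_j^2)$. By Eq. (27), the values of $V$ at its ends exceed the value at $s_j$ by $4B\rho_0s_j^2+O(s_j^3)$. The minimum over this interval is attained, and it is therefore interior. ∎

The raising bound of Theorem 1 is thus sharp. So is part (a), since $t_f\int|\vec f|^2dt=\Delta V^2$ when $v_e=\infty$.

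### 3.2 Optimal Thrust Level

For $e>0$ we minimize $q$. Put $z=|\zeta_1|$, so that $z^2=s^2+e^2-2se\sin\nu$. Eq. (15) gives

$$q\ge P(s,z)-\frac{v_f}4e^2,\qquad P=c_1s^2-2c_2sz+c_3z^2,$$

$$c_1=A\rho_0^2+D-\frac{v_f}4,\qquad c_2=B\rho_0,\qquad c_3=C+\frac{v_f}4.$$

Equality holds when $\bar\zeta_0\zeta_1$ is real and nonnegative.

The form $P$ takes negative values. To see this, test $I$ with $\zeta=\rho_0\exp(-5x/4)$ and set $z=\zeta(L)$. Then

$$I(\zeta)=\frac5{16}\int\sigma\zeta^2,\qquad v_fz^2=v_0\rho_0^2-\frac72\int\sigma\zeta^2,\qquad v_f=v_0\rho_0^2+\int(2k+3)\sigma\rho^2.$$

Consequently

$$P(1,z)\le I(\zeta)+D+\frac{v_f}4(z^2-1)=-\frac9{16}\int\sigma\zeta^2-\frac38\int\sigma\rho^2<0.$$

It follows that $\gamma=(c_2^2-c_1c_3)/N>0$. Since $0<c_2<c_3$, we also get $M-N=c_2-c_1>0$.

Let $d=s-z$, so that $|d|\le e$. Completing the square gives

$$q\ge\Big(C-\frac{M^2}N\Big)e^2+N\Big(s-\frac MNd\Big)^2+\gamma(e^2-d^2). \tag{28}$$

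**Theorem 3.** *Fix $v_0>v_f$ and $v_e\in(0,\infty]$. For every sufficiently small $e>0$, the minimum of $\Delta V$ over all thrust levels, steering laws and durations is attained. It equals*

$$V_E+\Big(C-\frac{M^2}N\Big)e^2+O(e^3). \tag{29}$$

*Every optimal transfer satisfies*

$$\frac{T}{m_fg_f}=\lambda e+O(e^{3/2}),\qquad \lambda=\frac M{2N}>\frac12,\qquad \nu=\frac\pi2+O(\sqrt e), \tag{30}$$

*where $m_f$ is the final mass and $g_f=v_f^4$ is the gravity at the target semi-major axis.*

*Proof.* Since $\Phi$ is proportional to $1/s$, we can choose $s=Me/N+O(e^2)$ with $\Phi$ a multiple of $2\pi$. Take $\nu=\pi/2$. Then $s>e$, so that $d=e$ and $\bar\zeta_0\zeta_1>0$. Equality holds in Eq. (28), and Lemma 3(ii) provides a transfer with the cost of Eq. (29).

Consider any transfer that is at least as cheap, at any thrust level. Lemma 2, with $\eta$ a fixed multiple of $e$, gives $s=O(e)$. Lemma 3(i) and Eq. (28) then show that its cost also has the form of Eq. (29), and that

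$$e^2-d^2=O(e^3),\qquad s-\frac MNd=O(e^{3/2}).$$

Since $s>0$, this forces $d=e+O(e^2)$ and $s=Me/N+O(e^{3/2})$. Moreover $2se(1-\sin\nu)=z^2-(s-e)^2=O(e^3)$. With Eq. (12), these estimates give Eq. (30).

All these transfers have $s$ in a compact interval of small positive values, so the minimum is attained. ∎

### 3.3 Illustrative Example

When $v_f\to0$ with $v_0$ and $v_e$ fixed, the terms containing $\rho_0$ in Eq. (26) are $o(v_f)$. Also $C/v_f\to\omega+3/2$ and $D/v_f\to11/56$. Hence

$$\lambda\to\frac{\omega+7/4}{2\omega+95/28}\approx0.508 .$$

This limit is already nearly reached between a low Earth orbit ($v_0=7.73$ km/s) and a geosynchronous orbit ($v_f=3.07$ km/s). With the exhaust velocity of 3.43 km/s used in [1], Eq. (26) gives $M\approx3.50\,v_f$ and $N\approx3.45\,v_f$, so that $\lambda\approx0.507$. To leading order in $e$, the best final thrust-to-weight ratio is about half the target eccentricity.

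### 3.4 Extensions

A first extension concerns throttleable engines. If the thrust is only bounded by $T$, then $|\vec f|\le T/(m_0-Tt/v_e)$ as long as this denominator is positive. The proof of Theorem 1(b) then bounds the duration of any raising between circular orbits:

$$t_f>\frac{m_0v_e}T\Big(1-\exp\big(-V_E/v_e\big)\Big).$$

A second extension concerns the lowering, for which some condition on $v_e$ is necessary. The proof of Lemma 3(ii) uses neither the sign of $\beta$ nor that of $k$. With $\beta=-1/v_e$ and $e=0$, it produces the time reversal of a constant-thrust lowering. When $\Phi$ is a multiple of $2\pi$, its cost is $V_E+Ns^2+O(s^3)$. Testing $I$ with $\zeta=\rho$ gives

$$N\le I(\rho)+D=\int_0^L\sigma\rho^2\Big[\Big(\frac\sigma{v_e}-\frac{21}4\Big)^2-\frac{15}{16}\Big]dx.$$

If both circular speeds lie between $4.3\,v_e$ and $6.2\,v_e$, then $N<0$. Some constant-thrust lowerings then cost strictly less than $V_E$.

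## 4. Conclusion

Between circular orbits, Edelbaum's power-limited formula is a lower bound for every trajectory. His constant-thrust formula is a lower bound for every raising, and for every lowering with $v_e\ge2v_f/3$. Both facts follow from the single identity of Eq. (6), without averaging.

For a raising from a circular orbit, the existence of an optimal thrust level depends on the target. A circular target has none, and a local search on the thrust can stop at any of infinitely many local optima. A slightly elliptic target has one, given to leading order by Eq. (30).

The range of eccentricities covered by Theorem 3 has not been quantified. Large eccentricities, the suborbital departure of [1] and the exact threshold on $v_e$ for a lowering are not treated.

**References**

[1] Cerf, M., "Optimal Thrust Level for Orbit Insertion", arXiv:1604.04224, 2016.

[2] Edelbaum, T.N., "Propulsion requirements for controllable satellites", *ARS Journal* 31, 1079–1089, 1961.

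[3] Edelbaum, T.N., "Optimum power-limited orbit transfer in strong gravity fields", *AIAA Journal* 3, 921–925, 1965.

[4] Bonnard, B., Caillau, J.-B., "Geodesic flow of the averaged controlled Kepler equation", *Forum Mathematicum* 21, 797–814, 2009.

[5] Bombrun, A., Pomet, J.-B., "The averaged control system of fast-oscillating control systems", *SIAM Journal on Control and Optimization* 51, 2280–2305, 2013.

[6] Bonnard, B., Henninger, H., Němcová, J., Pomet, J.-B., "Time versus energy in the averaged optimal coplanar Kepler transfer towards circular orbits", arXiv:1405.6680, 2014.

[7] Gonzalo, J.L., Bombardelli, C., "Optimal constant-thrust radius change in circular orbit", *Journal of Guidance, Control, and Dynamics* 42, 1693–1708, 2019.

[8] Lawden, D.F., "Optimal escape from a circular orbit", *Astronautica Acta* 4, 1958.

[9] Jacobson, R.A., Powers, W.F., "Asymptotic solution to the problem of optimal low-thrust energy increase", *AIAA Journal* 10, 1972.

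[10] Alfano, S., Thorne, J.D., "Circle-to-circle constant-thrust orbit raising", *Journal of the Astronautical Sciences* 42, 35–45, 1994.

[11] da Silva Fernandes, S., Silveira Filho, C.R., Golfetto, W.A., "A numerical study of low-thrust limited power trajectories between coplanar circular orbits in an inverse-square force field", *Mathematical Problems in Engineering*, Article 168632, 2012.

[12] Wang, Y., Hou, X., Topputo, F., "Thrust continuation of time-optimal orbital transfers with soft terminal conditions", *Astrophysics and Space Science* 369, 39, 2024.

[13] Szegő, G., *Orthogonal Polynomials*, 4th edition, §7.31, American Mathematical Society, 1975.

[14] Cesari, L., *Optimization: Theory and Applications*, Springer, 1983.
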